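# Recurrent Ties Among the Extreme Scores of a Growing Round-Robin Tournament

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equally strong players join a round-robin tournament one at a time. Matches are independent, and each divides one point according to a fixed nondegenerate law on a countable subset of $[0,1]$. If $k(n)=o((n/\log n)^{1/4})$, the $k(n)$ largest scores are known to be distinct with probability tending to one. We ask which ties nevertheless occur infinitely often.

Let $q_m(n)$ be the probability that $m\ge2$ independent sums of $n$ match outcomes coincide, and let $k(n)\in[m,n]$ be nondecreasing with $k(2n)=O(k(n))$. We prove that the probability that $m$ of the $k(n)$ largest scores are equal for infinitely many $n$ is zero or one, according as
$$\sum_n k(n)^m\bigl(\log(en/k(n))\bigr)^{(m-1)/2}q_m(n)$$
converges or diverges. For lattice laws, including the classical and chess models, almost surely three players share first place infinitely often and four only finitely often. For these laws, new triples of joint winners appear asymptotically as a Poisson process in $\log n$. Its rate is $4\pi/\sqrt3$ for every lattice law.

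## 1 Introduction and Problem Statement

Players $1,2,\dots$ enter a tournament in turn. Each newcomer plays one match against every earlier player, and all previous results are kept. Let $X_{ij}$ be the reward of player $i$ against player $j$. At time $n$ the set of players is $[n]=\{1,\dots,n\}$, and their scores are
$$s_i(n)=\sum_{j\in[n]\setminus\{i\}}X_{ij}.$$
We write $s_{(1)}(n)\le\dots\le s_{(n)}(n)$ for the scores in increasing order.

**Model $M_{[0,1]}$.** The variables $X_{ij}$, $i<j$, are independent with a common law symmetric about $1/2$, and $X_{ji}=1-X_{ij}$. The law is carried by a countable set $D\subset[0,1]$ with $|D|>1$ and charges every point of $D$.

We call $D$ *lattice* if it lies in an arithmetic progression. Examples are the classical model $D=\{0,1\}$ and the chess model $D=\{0,\frac12,1\}$.

Epstein (1967) asserted that the classical tournament has a single winner with probability tending to one. Malinovsky and Moon (2024) proved this by a method of Erdős and Wilson (1977), and Amir and Malinovsky (2026) treated all of Model $M_{[0,1]}$. The limit laws of the extreme scores are given in Malinovsky (2026a).

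The closest work to ours is Malinovsky (2026b). It shows that the $k(n)$ largest scores are distinct with probability tending to one when $k(n)=o((n/\log n)^{1/4})$, which is the scale found by Bollobás (1981) for degrees of random graphs. Its revised version shows that this condition is sharp for lattice $D$. It also gives finite nonlattice sets $D$ for which all $n$ scores are distinct with probability tending to one.

These results concern one large value of $n$. We ask what happens along the whole sequence. Define
$$R_{n,k}=\text{the largest multiplicity of a value among } s_{(n-k+1)}(n),\dots,s_{(n)}(n),$$
and let $J_n$ be the number of players with the maximum score. **For which $m$ and $k(n)$ does $R_{n,k(n)}\ge m$ hold infinitely often, and when do these ties occur?** Theorem 1 answers the first question for every law in the model and all nondecreasing $k(n)$ with $k(2n)=O(k(n))$. Theorem 2 answers the second for lattice $D$ and fixed $k$, in the borderline case $m=3$.

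For an i.i.d. sample of positive integers, the corresponding question about the maximum has been answered. The maximum is almost surely eventually unique if and only if $\sum_j(\mathbb P(X=j)/\mathbb P(X\ge j))^2<\infty$; see Baryshnikov, Eisenberg and Stengle (1995) and Qi (1997). There the observations never change. In a tournament all scores keep moving, and ties can come in clusters. For lattice $D$, a three-way tie for first place at time $n$ has probability of order $(\log n)/n$, and a tied triple typically ties again on the order of $\log n$ times. The two logarithms cancel, together with all dependence on the law.

Several ideas below come from earlier work. Counting ties above a threshold, exponential tilting and negative association are used in the tournament papers cited above. The extraction of a Bernoulli part goes back to Kolmogorov and McDonald; see Giuliano and Weber (2017). The second moment argument is of the type in Kochen and Stone (1964). Dividing by the mean cluster size follows Dvoretzky and Erdős (1951) and the clumping principle of Aldous (1989). For general $D$ we replace the local limit theorem by estimates of $\ell^m$ norms, which require no regularity of the law.

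## 2 Main Results

Let $S_r$ be a sum of $r$ independent copies of $X_{12}-\frac12$, and put
$$p_r(y)=\mathbb P(S_r=y),\qquad q_m(r)=\sum_y p_r(y)^m .$$

**Theorem 1.** *Consider Model $M_{[0,1]}$ and fix $m\ge2$. Suppose that, for large $n$, the integers $k(n)$ are nondecreasing, $m\le k(n)\le n$, and $k(2n)=O(k(n))$. Then $\mathbb P(R_{n,k(n)}\ge m\text{ infinitely often})$ equals $0$ if*
$$\sum_n k(n)^m\Bigl(\log\frac{en}{k(n)}\Bigr)^{(m-1)/2}q_m(n)\tag{1}$$
*converges, and equals $1$ if it diverges.*

The *rank* of a finite set $D$ is the dimension over $\mathbb Q$ of the span of $D-D$. Lattice sets are the finite sets of rank one.

**Corollary 1.** *In Model $M_{[0,1]}$, $\limsup J_n\le3$ almost surely. If $D$ is finite of rank $\rho$, then the following hold almost surely.*

1. *$\limsup J_n$ equals $3$ if $\rho=1$, equals $2$ if $\rho=2$, and equals $1$ if $\rho\ge3$.*
2. *If $k(n)=\lceil n^\gamma\rceil$ with $0<\gamma\le1$ and $\gamma<\rho/2$, then $\limsup R_{n,k(n)}=\lfloor(\rho+2)/(\rho-2\gamma)\rfloor$.*
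3. *All $n$ scores are distinct for all large $n$ if and only if $\rho\ge7$.*

*Proof.* The Kolmogorov–Rogozin inequality gives $\sup_y p_n(y)=O(n^{-1/2})$, so $q_4(n)=O(n^{-3/2})$. If $D$ is finite of rank $\rho$, then $D-D$ generates a group isomorphic to $\mathbb Z^\rho$. The local limit theorem on that group gives $q_m(n)\asymp n^{-\rho(m-1)/2}$. Insert these estimates in (1), noting that $J_n\ge m$ if and only if $R_{n,m}\ge m$. ∎

For example, let $D$ be lattice and $k(n)=\lceil n^{1/4}/\sqrt{\log n}\rceil$. The $k(n)$ largest scores are distinct with probability tending to one. Yet, by Theorem 1, almost surely six of them are equal infinitely often.

A set $T\subset[n]$ is *tied* at time $n$ if its members have equal scores. It is tied *within the top $k$* if, in addition, at most $k-|T|$ players have a larger score. Thus $R_{n,k}\ge m$ exactly when some $m$-set is tied within the top $k$. Let $N_k(n)$ be the number of different triples that have been tied within the top $k$ at some time up to $n$.

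**Theorem 2.** *Consider Model $M_{[0,1]}$ with lattice $D$. Fix $k\ge3$, and put*
$$\lambda_k=\frac{4\pi}{\sqrt3}\binom k3 .$$

1. *The finite-dimensional distributions of $\bigl(N_k(\lfloor ne^u\rfloor)-N_k(n)\bigr)_{u\ge0}$ converge to those of a Poisson process of rate $\lambda_k$. Moreover, for each $u>0$,*
$$\mathbb P\bigl(R_{j,k}\le2\text{ for all }n<j\le ne^u\bigr)\to e^{-\lambda_ku}.$$
2. *Almost surely $N_k(n)/\log n\to\lambda_k$.*
3. *The variable $(N_k(n)-\lambda_k\log n)/\sqrt{\lambda_k\log n}$ converges in law to a standard normal variable.*

Replacing each $X_{ij}$ by $1-X_{ij}$ gives the same results for the lowest scores.

### Proof of Theorem 1

We first fix notation and state three lemmas.

Put $Y_{ij}=X_{ij}-\frac12$, $\sigma^2=\operatorname{Var}Y_{12}$ and $\bar s_i(n)=s_i(n)-(n-1)/2$. From now on, scores are centered in this way. The *level* of a tie is the common centered score.

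Write $q=q_m$. Young's inequality $\|f*g\|_m\le\|f\|_m\|g\|_1$ shows that $q(r)=\|p_r\|_m^m$ is nonincreasing. For real $r$, set $q(r)=q(\max\{\lfloor r\rfloor,0\})$, and let
$$G(r)=\sum_{u=0}^{\lfloor r\rfloor}q(u).$$

Let $\mathcal F_n$ be generated by the matches inside $[n]$. Given $\mathcal F_n$, the scores of the players in $[n]$ evolve after time $n$ as independent random walks. Hence, for an $m$-set $T$ that is tied at time $n$,
$$\mathbb P(T\text{ is tied at time }n+u\mid\mathcal F_n)=q(u).\tag{2}$$
The same holds at stopping times.

All estimates are for large $n$, and the positive constants $c,C$ may change from line to line. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We use the following known results, in which $M$ is any fixed constant.

* **(F1)** Uniformly for $0\le y\le M\sqrt{r\log r}$, we have $\mathbb P(S_r>y)=\bigl(1-\Phi(\frac{y}{\sigma\sqrt r})\bigr)(1+O(r^{-1/3}))$ (Petrov 1975, Ch. VIII).
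* **(F2)** Let $D$ be lattice with maximal span $d$. Uniformly for $y$ in the lattice of $S_r$ with $|y|\le M\sqrt{r\log r}$, we have $p_r(y)=\frac d{\sigma\sqrt r}\varphi(\frac y{\sigma\sqrt r})(1+O(r^{-1/3}))$ (Richter 1957; Petrov 1975, Ch. VII).
* **(F3)** The scores at time $n$ are negatively associated (Malinovsky and Rinott 2023, Proposition 1). Consequently, the number $W$ of players in a fixed set whose scores exceed a fixed level satisfies the Chernoff bound $\mathbb P(W\le\frac23\mathbb EW)\le e^{-\mathbb EW/18}$.

For $1/n\le v\le n/4$, define $t_n(v)$ and $\alpha_n(v)$ by
$$n\Bigl(1-\Phi\Bigl(\frac{t_n(v)}{\sigma\sqrt n}\Bigr)\Bigr)=v,\qquad
\alpha_n(v)=v^m\Bigl(\log\frac nv\Bigr)^{(m-1)/2}\bigl(q(n/4)+e^{-\sqrt n}\bigr).$$
For an $m$-set $T\subset[n]$, let $A_T(n,v)$ be the event that $T$ is tied at time $n$ at a level at least $t_n(v)$. Call $n$ *$B$-good* if
$$q(2n)\ge\max\{q(n/4)/B,\;n^{-B}\}.$$
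The following bounds are uniform in $v$ and $k$.

**Lemma 1.** *We have $n^m\mathbb P(A_T(n,v))\le C\alpha_n(v)$. For each $B\ge1$ there is $c_B>0$ such that $n^m\mathbb P(A_T(n,v))\ge c_B\alpha_n(v)$ for all large $B$-good $n$.*

*Proof.* See Appendix A.1.

**Lemma 2.** *Let $m\le k\le n$.*

*(a) Given $A_T(n,k/(4m))$, the set $T$ is tied within the top $k$ with probability at least $1/2$.*

*(b) If $2k\le v\le n/4$, the probability that some $m$-set is tied within the top $k$ at a level below $t_n(v)$ is at most $Ce^{-cv}\alpha_n(1)$.*

*(c) $\mathbb P(R_{n,k}\ge m)\le C\alpha_n(k/(4m))$.*

*Proof.* See Appendix A.2.

**Lemma 3.** *Let $T\subset[n]$ be an $m$-set, $n'\ge n$ and $0\le j\le m$. Condition on all matches inside $[n]$ that involve a member of $T$. The conditional expected number of $m$-sets $T'\subset[n']$ with $|T\cap T'|=j$ for which $A_{T'}(n',v)$ occurs is at most*
$$C\,q(n'-n-m)^{j/m}\,\alpha_{n'}(v)^{1-j/m}.$$

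*Proof.* See Appendix A.3.

Write the series (1) as $\sum w(n)q(n)$. After changing finitely many terms, we have $1\le w(n)\le Cn^m$, and $w(n')\asymp w(n)$ for $n\le n'\le2n$. Any positive sequence $\omega$ with this last property satisfies
$$\sum_{n\le r}\omega(n)q(n/4)\le C_0+C_0\sum_{n\le r}\omega(n)q(2n)\qquad\text{for all }r.\tag{3}$$
Indeed, $q(n/4)\le q(2\lfloor n/8\rfloor)$ and $\omega(n)\le C\omega(\lfloor n/8\rfloor)$ for $n\ge8$. Put
$$v_n=\frac{k(n)}{4m},\qquad \alpha_n=\alpha_n(v_n)\asymp w(n)\bigl(q(n/4)+e^{-\sqrt n}\bigr).$$

If (1) converges, then $\sum\alpha_n<\infty$ by (3). Lemma 2(c) and the Borel–Cantelli lemma give the result.

Suppose that (1) diverges, and let $\omega=w/G$. Then $\sum\omega(n)q(n)=\infty$. This is clear if $G$ is bounded. Otherwise $\sum q(n)/G(n)=\infty$ by the Abel–Dini theorem.

Since $G(2n)\le2G(n)$, inequality (3) applies to $\omega$, and so $\sum\omega(n)q(2n)=\infty$. Fix $B\ge\max\{2C_0,m+2\}$. By (3), the terms with $q(2n)<q(n/4)/B$ contribute at most half of each partial sum of this series, plus a constant. The terms with $q(2n)<n^{-B}$ have a finite sum. Therefore
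$$\sum_{n\ B\text{-good}}\frac{\alpha_n}{G(n)}=\infty.\tag{4}$$

Let $V_n$ count the $m$-sets $T$ that are tied within the top $k(n)$ at time $n$ and for which $A_T(n,v_n)$ occurs. Lemmas 1 and 2(a) give $\mathbb EV_n\ge c\alpha_n$ for good $n$. Lemmas 1 and 3 give
$$\mathbb E(V_nV_{n'})\le C\alpha_n\bigl(q(n'-n-m)+\alpha_{n'}\bigr),\qquad n'\ge n.$$
If $n'>2n$, then $q(n'-n-m)\le q(n'/4)\le C\alpha_{n'}$. For the remaining $n'$ we have
$$\sum_{n\le n'\le2n}\frac{q(n'-n-m)}{G(n')}\le m+1.$$

Let $\Xi=\sum V_n/G(n)$ and $\Sigma=\sum\alpha_n/G(n)$, both sums being over the good $n\in[n_1,n_2]$. The preceding bounds show that
$$\mathbb E\Xi\ge c\Sigma,\qquad \mathbb E\Xi^2\le C(\Sigma+\Sigma^2).$$
For every large $n_1$, (4) allows us to choose $n_2$ with $\Sigma\ge1$. The Cauchy–Schwarz inequality then gives $\mathbb P(\Xi>0)\ge c$, with $c$ independent of $n_1$. Hence the event $\{R_{n,k(n)}\ge m\text{ infinitely often}\}$ has positive probability.

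This event and the law of the tournament are invariant under finite permutations of the players. As in the proof of the Hewitt–Savage law, approximate the event by one in $\mathcal F_n$, and exchange $[n]$ with $\{n+1,\dots,2n\}$. The two approximating events are independent. The probability therefore equals its own square, and so it is one. ∎

### Proof of Theorem 2

Now $m=3$, $k$ is fixed, and $D$ has maximal span $d$. Since $\int\varphi^3=1/(2\sqrt3\,\pi)$, (F2) and Hoeffding's inequality give
$$q(r)=\frac\kappa r\bigl(1+O(r^{-1/3})\bigr),\qquad G(r)=\kappa\log r+O(1),\qquad\kappa=\frac{d^2}{2\sqrt3\,\pi\sigma^2}.\tag{5}$$
In particular, $\alpha_n(v)\asymp v^3(\log n)/n$ for $1/\log n\le v\le\log n$.

Put $K_n=(\log\log n)^2$ and fix a large $n_0$. A tie of a triple at time $n\ge n_0$ is *regular* if it is within the top $k$ and its level lies in $[t_n(K_n),t_n(1/\log n)]$. By Lemmas 1 and 2(b), an irregular tie of a triple within the top $k$ occurs at time $n$ with probability $O(1/(n\log^2n))$. Almost surely there are only finitely many such ties.

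Let $N^*(n)$ count the triples that have had a regular tie by time $n$. All but finitely many triples enter $N_k$ and $N^*$ at the same time, or enter neither. Thus $N_k-N^*$ is almost surely eventually constant, and it suffices to study regular ties.

Let $Z_n$ be the number of regular ties at time $n$, and put
$$z_n=\lambda_k\kappa\,\frac{\log n}n,\qquad b(n)=n-\lceil n(\log n)^{-0.9}\rceil,\qquad\Delta_n=\frac{\sqrt n}{\log^2n}.$$
Let $Z_n^+$ count the triples tied at time $n$ at a level $y\ge t_n(2K_n)$ such that at most $k-3$ players of $[b(n)]$ have score above $y+\Delta_n$. We need two further lemmas.

**Lemma 4.** *With $\ell=\log n$,*
$$\mathbb EZ_n^+\le\bigl(1+O(\ell^{-0.8})\bigr)z_n,\qquad
\mathbb E\bigl(z_n-\mathbb E[Z_n\mid\mathcal F_{b(n)}]\bigr)_+=O(\ell^{-0.8}z_n).$$

*Proof.* See Appendix A.4.

**Lemma 5.** *Let $a<a'\le2a$ be integers, $\ell=\log a$ and $\delta=\log(a'/a)$. Let $H$ count the triples having a regular tie during $(a,a']$, and let $\xi=N^*(a')-N^*(a)$, so that $\xi\le H$. Then*
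$$\mathbb E\bigl|\mathbb E[\xi\mid\mathcal F_a]-\lambda_k\delta\bigr|+\mathbb E(H-\xi)=O(\ell^{-0.8}),\tag{6}$$
$$\mathbb E\bigl(H(H-1)\bigr)=O\bigl(K_a^6(\delta+1/\ell)^2\bigr).\tag{7}$$

*Proof.* See Appendix A.5.

Starting from a large $a_0$, define
$$\ell_j=\log a_j,\qquad a_{j+1}=\lceil a_j(1+\ell_j^{-0.2})\rceil,\qquad\delta_j=\ell_{j+1}-\ell_j\sim\ell_j^{-0.2}.$$
Let $\xi_j=N^*(a_{j+1})-N^*(a_j)$ and $I_j=\min\{\xi_j,1\}$. Let $\mu_j$ and $P_j$ be their respective conditional means given $\mathcal F_{a_j}$. Since $0\le\xi_j-I_j\le\xi_j(\xi_j-1)$, Lemma 5 yields
$$\mathbb E|\mu_j-\lambda_k\delta_j|\le C\ell_j^{-0.6}\delta_j,\qquad
\mathbb E\bigl(\xi_j(\xi_j-1)\bigr)+\mathbb E|P_j-\lambda_k\delta_j|\le C\ell_j^{-0.1}\delta_j.\tag{8}$$

*Part 1.* The total variation distance between the conditional law of $\xi_j$ given $\mathcal F_{a_j}$ and the Poisson law of mean $\lambda_k\delta_j$ is at most
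$$\mathbb P(\xi_j\ge2\mid\mathcal F_{a_j})+|P_j-\lambda_k\delta_j|+(\lambda_k\delta_j)^2.$$
This has mean $O(\ell_j^{-0.1}\delta_j)$. Couple the blocks $(a_j,a_{j+1}]$ contained in $(n,ne^u]$ one after another. Their counts then agree with independent Poisson variables of means $\lambda_k\delta_j$, outside an event of probability $O((\log n)^{-0.1})$. Blocks containing any of finitely many prescribed endpoints can be ignored, because $\mathbb E\xi_j\to0$. This proves the convergence.

Next cover $(n,ne^u]$ by boundedly many intervals as in Lemma 5. By (6), $H=\xi$ on all of them with probability tending to one. On that event, a regular tie occurs during $(n,ne^u]$ exactly when $N^*$ increases there. This gives the second assertion.

*Part 2.* Since $\sum\delta_j\ell_j^{-1.6}<\infty$, (8) gives
$$\sum_j\frac{\mathbb E|\mu_j-\lambda_k\delta_j|}{\ell_j}<\infty,\qquad\sum_j\frac{\mathbb E\xi_j^2}{\ell_j^2}<\infty.$$
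By the convergence theorem for $L^2$-bounded martingales, $\sum(\xi_j-\lambda_k\delta_j)/\ell_j$ converges almost surely. Kronecker's lemma gives $N^*(a_j)/\ell_j\to\lambda_k$. Monotonicity extends this to all $n$.

*Part 3.* Consider sums over $j<r$. By (8), $\sum(\mu_j-\lambda_k\delta_j)$ has $L^1$ norm $O(\ell_r^{0.4})$. Since $(\xi_j-I_j)^2\le\xi_j(\xi_j-1)$, the martingale $\sum(\xi_j-I_j-\mu_j+P_j)$ has variance $O(\ell_r^{0.9})$. Both are negligible on the scale $\sqrt{\ell_r}$.

The martingale $\sum(I_j-P_j)$ has bounded increments, and (8) gives $\ell_r^{-1}\sum P_j(1-P_j)\to\lambda_k$ in probability. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) proves the claim along $n=a_r$. Since $\mathbb E\xi_r\to0$, it holds along all $n$. ∎

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Put $t=t_n(v)$, $x=t/(\sigma\sqrt n)$ and $\theta=x/(\sigma\sqrt n)$. Mills' ratio gives $x^2\asymp\log(n/v)$ and $ne^{-x^2/2}\asymp vx$. By symmetry and boundedness,
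$$\psi(\theta):=\mathbb Ee^{\theta Y_{12}}=\exp\bigl(\sigma^2\theta^2/2+O(\theta^4)\bigr).$$
Define the tilted laws $\tilde p_r(y)=\psi(\theta)^{-r}e^{\theta y}p_r(y)$, so that $\tilde p_r=\tilde p_1^{*r}$. For $n-2m\le r\le n$, the mean of $\tilde p_r$ is $t+O(1)$, and
$$np_r(y)\asymp vx\,e^{-\theta(y-t)}\,\tilde p_r(y)\qquad\text{for all }y.\tag{9}$$

Suppose that two probability mass functions satisfy $f\ge\chi f_0$ with $0<\chi<1$. Then $f$ is a mixture that gives weight $\chi$ to $f_0$. Counting the summands drawn from $f_0$, we obtain
$$f^{*r}=f_0^{*j}*\nu+\nu',\qquad\nu,\nu'\ge0,\quad\|\nu\|_1\le1,\quad\|\nu'\|_1=\mathbb P(\mathrm{Bin}(r,\chi)<j).\tag{10}$$

Let $Q=(q(n/4)+e^{-\sqrt n})^{1/m}$. For large $n$ we have $\tilde p_1\ge\frac34p_1$ and $p_1\ge\frac34\tilde p_1$. Thus (10) and Young's inequality give
$$\|\tilde p_{\lceil r/2\rceil}\|_m\le\|\tilde p_{\lfloor r/2\rfloor}\|_m\le2Q,\qquad\|\tilde p_r\|_m\ge q(2n)^{1/m}-e^{-cn}.\tag{11}$$

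Choose $h>0$ with $\chi=\mathbb P(Y_{12}=h)>0$. Let $\beta$ be the law of a sum of $\lfloor\chi n/4\rfloor$ independent fair steps $\pm h$. The law $\tilde p_1$ dominates $\chi$ times the law of one such step. Apply (10) to $\tilde p_{\lceil r/2\rceil}$ and convolve with $\tilde p_{\lfloor r/2\rfloor}$. This gives
$$\tilde p_r=\beta*g+g',\qquad g,g'\ge0,\quad\|g\|_m\le2Q,\quad\|g'\|_1\le e^{-cn}.\tag{12}$$

*Upper bound.* Every interval $I$ of length $1/\theta$ has $\beta$-mass at most $C/x$. By Jensen's inequality, $(\beta*g)^m\le\beta*(g^m)$. Hence $\sum_{y\in I}\tilde p_r(y)^m\le CQ^m/x$. Summing over consecutive intervals, with the geometric weights supplied by (9), yields
$$n^m\sum_{y\ge t-m}p_r(y)^m\le Cv^mx^{m-1}Q^m\le C\alpha_n(v).\tag{13}$$

Condition on the matches inside $T$, and let $a_i$ be the score of $i\in T$ in them. Then $|a_i|\le m$, and the conditional probability of $A_T(n,v)$ is
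$$\sum_{y\ge t}\ \prod_{i\in T}p_{n-m}(y-a_i).\tag{14}$$
Hölder's inequality and (13) give the upper bound.

*Lower bound.* Let $n$ be $B$-good and $r=n-m$. Constants may now depend on $B$. By (11), $\|\tilde p_r\|_m\ge c_1Q$.

Let $I_0=[t-M\sqrt n,t+M\sqrt n]$, with $M\ge1$ to be chosen. If the tilted sum falls outside $I_0$, one of its two halves deviates from its mean by at least $M\sqrt n/3$. Apply Chebyshev's inequality to that half and (11) to the other. Young's inequality then gives
$$\|\tilde p_r\mathbf 1_{I_0^c}\|_m\le CM^{-2}Q.$$
Similarly, if $\beta'$ is the restriction of $\beta$ to $[-M\sqrt n,M\sqrt n]$, then $\|(\beta-\beta')*g\|_m\le CM^{-2}Q$. For a large fixed $M$, (12) therefore implies
$$\|(\beta'*g)\mathbf 1_{I_0}\|_m\ge c_1Q/2.$$
Cover $I_0$ by $O(x)$ intervals of length $1/\theta$. One of them, $I$, satisfies
$$\sum_{y\in I}(\beta'*g)(y)^m\ge cQ^m/x.\tag{15}$$

With a fixed positive probability, $Y_{ij}=h$ for all $i<j$ in $T$. On this event all the $a_i$ lie in one residue class modulo $2h$. Choose $y_0$ in that class with $I+y_0\subset[t,t+1/\theta+1]$. Each $y_0-a_i$ is a multiple of $2h$ of size $O(\sqrt n)$. The local de Moivre–Laplace theorem gives $\beta(y+y_0-a_i)\ge c\beta'(y)$ for all $y$. Hence
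$$\tilde p_r(y+y_0-a_i)\ge c(\beta'*g)(y).$$
Restrict (14) to $I+y_0$. By (9) and (15), the result is at least $cn^{-m}v^mx^{m-1}Q^m$, as required. ∎

### A.2 Proof of Lemma 2

To *resample* $T$, replace all matches involving a member of $T$ by independent copies. The new tournament has the original law and is independent of the original scores of $T$. Each score outside $T$ changes by at most $m$. By (F1), the number of players outside $T$ whose new score exceeds $t_n(v)\pm m$ has mean $(1+o(1))v$, for either sign.

(a) Take $v=k/(4m)$. If $A_T(n,v)$ occurs and the tie is not within the top $k$, then at least $k-m+1\ge k/m$ new scores outside $T$ exceed $t_n(v)-m$. This last event is independent of $A_T(n,v)$. By Markov's inequality its probability is at most $1/2$.

(b) Let $v_0=v$ and $v_{i+1}=\min\{2v_i,n/4\}$, stopping at $n/4$. If $T$ is tied within the top $k$ below $t_n(v_i)$, then at most $k\le v_i/2$ new scores outside $T$ exceed $t_n(v_i)+m$. By (F3), this has probability at most $e^{-cv_i}$. By independence and Lemma 1, ties with level in $[t_n(v_{i+1}),t_n(v_i))$ contribute at most
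$$C\alpha_n(v_{i+1})e^{-cv_i}\le Cv_i^me^{-cv_i}\alpha_n(1).$$
Ties below $t_n(n/4)$ contribute at most $n^me^{-cn}$. Sum these bounds, using $\alpha_n(1)\ge e^{-\sqrt n}$.

(c) If $k\le n/8$, combine Lemma 1 and part (b), both with $v=2k$. If $k>n/8$, conditioning as in (14) and Hölder's inequality give $\mathbb P(R_{n,k}\ge m)\le n^mq(n-m)\le C\alpha_n(k/(4m))$. ∎

### A.3 Proof of Lemma 3

Fix $T'$ and put $U=T\cup T'$. Condition on all matches except

* those between $T'\setminus T$ and $[n']\setminus U$, and
* those between $T\cap T'$ and $\{n+1,\dots,n'\}\setminus U$.

This refines the conditioning in the lemma. The scores of $T'$ at time $n'$ are now independent. Those of $T'\setminus T$ have law $p_{n'-|U|}$, shifted by at most $m$. Those of $T\cap T'$ have shifts of the law $p_u$, for some $u\ge n'-n-m$. By Hölder's inequality and (13), the conditional probability of $A_{T'}(n',v)$ is at most
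$$q(n'-n-m)^{j/m}\bigl(C\alpha_{n'}(v)/(n')^m\bigr)^{1-j/m}.$$
There are at most $2^m(n')^{m-j}$ choices of $T'$. ∎

### A.4 Proof of Lemma 4

Write $K=K_n$, $b=b(n)$, $\varepsilon=\ell^{-0.9}$ and $I=[t_n(2K),t_n(1/\ell)]$. Let $\mathcal L$ be the lattice of $S_{n-1}$, and define
$$\Lambda(y)=n\Bigl(1-\Phi\Bigl(\frac y{\sigma\sqrt n}\Bigr)\Bigr),\qquad\eta=\frac{d\sqrt{2\ell}}{\sigma\sqrt n},\qquad F(v)=e^{-v}\sum_{j=0}^{k-3}\frac{v^j}{j!}.$$

For $y$ within $2\Delta_n$ of $I$, the number $x=y/(\sigma\sqrt n)$ satisfies $x^2=2\ell+O(\log\ell)$. Mills' ratio gives
$$-d\,\Lambda'(y)=\eta\Lambda(y)(1+O(\varepsilon)).\tag{16}$$
Thus a shift of $y$ by $O(\Delta_n)$ changes $\Lambda$ by a factor $1+O(\ell^{-3/2})$. By (F2),
$$np_r(y')=\eta\Lambda(y)(1+O(\varepsilon))\tag{17}$$
whenever $r=n+O(1)$ and $y'=y+O(1)$ lies in the lattice of $S_r$.

By (16), consecutive values of $\Lambda$ on $\mathcal L\cap I$ differ by $\eta\Lambda(1+O(\varepsilon))$. Also,
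$$\int_0^\infty v^2F(v)\,dv=\sum_{j=0}^{k-3}(j+1)(j+2)=2\binom k3,$$
and the part of the integral outside $[1/\ell,K]$ is $O(\ell^{-3})$. A Riemann sum therefore gives
$$\sum_{y\in\mathcal L\cap I}\frac{(\eta\Lambda(y))^3}6F(\Lambda(y))=\frac{\eta^2}3\binom k3(1+O(\varepsilon))=z_n(1+O(\varepsilon)).\tag{18}$$
The same holds if the sum is restricted to $y\ge t_n(K)$. Moreover,
$$\sum_{y\in\mathcal L\cap I}(\eta\Lambda(y))^3=O(K^3z_n).\tag{19}$$

Fix $y$ within $2\Delta_n$ of $I$, write $\Lambda=\Lambda(y)$, and for $i\le b$ put
$$f_i=\mathbb P(\bar s_i(n)=y\mid\mathcal F_b),\qquad g_i=\mathbb P(\bar s_i(n)>y\mid\mathcal F_b).$$

**Claim 1.** *With probability $1-O(\varepsilon)$, we have $\sum g_i=\Lambda(1+O(\varepsilon))$ and $\max g_i\le\varepsilon$, and, if $y\in\mathcal L$, also $\sum f_i=\eta\Lambda(1+O(\varepsilon))$ and $\max f_i\le\varepsilon\eta\Lambda$.*

*Proof.* The sums have the stated means by (F1), (17) and $b/n=1-O(\varepsilon)$. By conditional independence and (F2), for $y\in\mathcal L$,
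$$\mathbb E(f_1f_2)=\mathbb E\bigl(p_{n-2}(y-Y_{12})\,p_{n-2}(y+Y_{12})\bigr)=(\mathbb Ef_1)^2\bigl(1+O(n^{-1/3})\bigr).$$
In the same way, (F1) gives $\mathbb E(g_1g_2)=(\mathbb Eg_1)^2(1+O(n^{-1/3}))$.

For the diagonal terms, let $u=n-b$, $\theta=x/(2\sigma\sqrt n)$ and
$$\zeta_i=\psi(\theta)^ue^{\theta(\bar s_i(b)-y)}.$$
Markov's inequality gives $g_i\le\zeta_i$. By (10), applied with fair steps $\pm h$, the tilted law of $S_u$ has atoms of size $O(u^{-1/2})$. Hence $f_i\le Cu^{-1/2}\zeta_i\le C\eta\zeta_i$. Finally,
$$\sum_{i\le b}\mathbb E\zeta_i^2\le n\psi(\theta)^{2u}\psi(2\theta)^be^{-2\theta y}\le Cn\exp\Bigl(-\frac{x^2}2-\frac{x^2u}{4n}\Bigr)\le e^{-\ell^{0.1}/4}.$$
The last step uses $ne^{-x^2/2}\le\ell$ and $x^2u/(4n)\ge\ell^{0.1}/3$. The bound is smaller than every power of $1/\ell$, while $\Lambda\ge1/(2\ell)$. Chebyshev's inequality now controls the sums, and Markov's inequality controls the maxima. ∎

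A sum of independent Bernoulli variables with means $g_i$ is within total variation distance $\sum g_i^2$ of the Poisson law with the same mean (Le Cam's inequality). So on the event of Claim 1, for every triple $T\subset[n]$,
$$\mathbb P\bigl(\#\{i\in[b]\setminus T:\bar s_i(n)>y\}\le k-3\bigm|\mathcal F_b\bigr)=F(\Lambda)+O(K\varepsilon).\tag{20}$$
The same estimate follows for the unconditional probability.

*First assertion.* By conditioning on the matches inside $T$ and using (17), a triple $T$ is tied at $y\in\mathcal L\cap I$ with probability $(\eta\Lambda(y)/n)^3(1+O(\varepsilon))$. If this tie is counted by $Z_n^+$, then after resampling $T$ at most $k-3$ players of $[b]\setminus T$ exceed $y+\Delta_n+3$. That event is independent of the tie, and by (20) it has probability $F(\Lambda(y))+O(K\varepsilon)$.

Levels above $I$ contribute $O(\ell^{-3}z_n)$ by Lemma 1. Thus (18) and (19) give $\mathbb EZ_n^+\le z_n(1+O(K^4\varepsilon))$, and $K^4\varepsilon=O(\ell^{-0.8})$.

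*Second assertion.* Let $Z(y)$ count the triples in $[b]$ that are tied at level $y$ at time $n$, with at most $k-3$ players of $[b]$ above them. On the event of Claim 1, conditional independence and (20) give
$$\mathbb E[Z(y)\mid\mathcal F_b]=\tfrac16(\eta\Lambda)^3\bigl(F(\Lambda)+O(K\varepsilon)\bigr).$$
Since $Z(y)\ge0$ also outside that event,
$$\mathbb E\Bigl(\tfrac16(\eta\Lambda)^3F(\Lambda)-\mathbb E[Z(y)\mid\mathcal F_b]\Bigr)_+\le CK\varepsilon(\eta\Lambda)^3.\tag{21}$$

For $y\in\mathcal L\cap I$ with $y\ge t_n(K)$, a tie counted by $Z(y)$ is regular unless some player in $(b,n]$ exceeds $t_n(K)$. By resampling, (F1) and Lemma 1, the expected total number of these exceptions is $O(\alpha_n(K)K\varepsilon)=O(K^4\varepsilon z_n)$. Sum (21) over these $y$, and apply (18) and (19). ∎

### A.5 Proof of Lemma 5

Put $L=\lfloor a/\ell^7\rfloor$. By (5), both $G(L)$ and $G(a)$ equal $\kappa\ell+O(\log\ell)$. Also,
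$$\sum_{a<n\le a'}z_n=\lambda_k\kappa\ell\bigl(\delta+O(1/\ell)\bigr),\tag{22}$$
and the same holds with $a'+L$ as the upper limit.

For $a\le n\le2a$ and $n\le n'\le n+L$, we have
$$b(n')\le n,\qquad2\ell\sqrt L\le\Delta_{n'},\qquad t_n(K_n)-\ell\sqrt L\ge t_{n'}(2K_{n'}).\tag{23}$$
For the last inequality, Mills' ratio gives $t_{n'}(K_n)-t_{n'}(2K_{n'})\ge c\sqrt{a/\ell}$, whereas $t_{n'}(K_n)-t_n(K_n)=O(L\sqrt{\ell/a})$. Hoeffding's inequality gives
$$\mathbb P\bigl(|S_u|>\ell\sqrt L\bigr)\le2e^{-2\ell^2},\qquad u\le L.\tag{24}$$

*Step 1: an upper bound for $\mathbb EH$.* For each triple counted by $H$, take its first regular tie in $(a,a']$, at time $n$ say, and count all its ties during $[n,n+L]$. By (2), the total has mean $G(L)\,\mathbb EH$. It is never larger than $Ca^4$.

By (24), outside an event of probability $O(a^{-10})$, no player of $[n]$ moves by more than $\ell\sqrt L$ during $[n,n+L]$, for any $n\in[a,2a]$. Outside that event, (23) shows that each of the counted ties, at time $n'$ say, is also counted by $Z_{n'}^+$. Lemma 4 and (22) yield
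$$\mathbb EH\le\bigl(1+O(\ell^{-0.8})\bigr)\lambda_k\bigl(\delta+O(1/\ell)\bigr).\tag{25}$$

*Step 2: a conditional lower bound for $\xi$.* Let $\tau_T^*$ be the time of the first regular tie of $T$. Let $W$ count the regular ties during $(a,a']$ of triples with $\tau_T^*\le a$. A triple counted by $\xi$ has all its regular ties of this period in $[\tau_T^*,\tau_T^*+a]$. Hence (2) gives
$$\sum_{a<n\le a'}\mathbb E[Z_n\mid\mathcal F_a]\le G(a)\,\mathbb E[\xi\mid\mathcal F_a]+\mathbb E[W\mid\mathcal F_a].\tag{26}$$

To bound $\mathbb EW$, we apply (25) to earlier intervals and distinguish three cases.

* The expected number of triples with $a-a/\ell<\tau_T^*\le a$ is $O(1/\ell)$. Each contributes at most $G(2a)=O(\ell)$ in conditional mean.
* The expected number with $a/2<\tau_T^*\le a-a/\ell$ is $O(1)$. Each contributes at most $G(2a)-G(a/\ell)=O(\log\ell)$.
* The expected number with $\tau_T^*\le a/2$ is $O(\ell)$. Such a triple has level at most $(1+o(1))\sigma\sqrt{a\ell}$ at time $\tau_T^*$, while a regular tie after time $a$ has level at least $(1-o(1))\sigma\sqrt{2a\ell}$. For a regular tie at a given time in $(a,a']$, three independent copies of $S_u$, with $a/2\le u\le2a$, must agree and exceed $\sigma\sqrt{a\ell}/3$. By Hoeffding's inequality, this has probability at most
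$$\bigl(\sup_yp_u(y)\bigr)^2\,\mathbb P\bigl(S_u>\sigma\sqrt{a\ell}/3\bigr)=O(a^{-1-c}).$$
The total contribution is $o(1)$.

Thus $\mathbb EW=O(\log\ell)$.

If $b(n)\ge a$, Lemma 4 and Jensen's inequality give $\mathbb E(z_n-\mathbb E[Z_n\mid\mathcal F_a])_+=O(\ell^{-0.8}z_n)$. For the other $O(a\ell^{-0.9})$ values of $n$ in $(a,a']$, bound this quantity by $z_n$. Then (22) and (26) give
$$\mathbb E\bigl(\lambda_k\delta-\mathbb E[\xi\mid\mathcal F_a]\bigr)_+=O(\ell^{-0.8}).$$
Together with $\mathbb E\xi\le\mathbb EH\le\lambda_k\delta+O(\ell^{-0.8})$, this proves (6).

*Step 3: two different triples.* Let $\tau_T$ be the first $n\in(a,a']$ with $T\subset[n]$ at which $A_T(n,K_n)$ occurs, and let $\tau_T=\infty$ if there is none. Every triple counted by $H$ has $\tau_T<\infty$. Put
$$r=a'-a+a/\ell,\qquad\bar\alpha=K_a^3\ell/a,$$
so that $r\bar\alpha\ge1$.

On $\{\tau_T<\infty\}$, the conditional expected number of $n\in[\tau_T,\tau_T+L]$ at which $A_T(n,2K_n)$ occurs, given $\mathcal F_{\tau_T}$, is at least $G(L)-1\ge c\ell$. This follows from (2), (23) and (24). Lemma 1 therefore gives
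$$\sum_T\mathbb P(\tau_T<\infty)\le Cr\bar\alpha/\ell.\tag{27}$$
The same argument at time $\tau_{T'}$ gives
$$c\ell\sum_{T'\ne T}\mathbb P(\tau_T\le\tau_{T'}<\infty)\le\sum_{a<n\le a'}\ \sum_{n'=n}^{a'+L}\ \sum_{T'\ne T}\mathbb P\bigl(\tau_T=n,\ A_{T'}(n',2K_{n'})\bigr).$$

The event $\{\tau_T=n\}$ depends only on the matches inside $[n]$ that involve $T$. By Lemma 3 and (5), the right side is at most
$$C\,\mathbb P(\tau_T<\infty)\sum_{j=0}^2\ \sum_{0\le u\le r}(1+u)^{-j/3}\bar\alpha^{1-j/3}\le C\,\mathbb P(\tau_T<\infty)\,r\bar\alpha.$$
Summing over $T$ and using (27), we obtain $\mathbb E(H(H-1))\le C(r\bar\alpha/\ell)^2$. This is (7). ∎
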